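# A Bernstein–von Mises Theorem for Generalized Gamma Mixtures of Rounded Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric mixtures of rounded continuous kernels give consistent posteriors at count distributions in the Kullback-Leibler support of the prior. Consistency does not say whether credible sets can be trusted. We prove that the posterior of the whole probability mass function, centred at the empirical one and scaled by $\sqrt n$, converges in $\ell_1$ to the Gaussian limit of the empirical process. The mixing measure is either a fixed normalized generalized gamma process with positive discount, or a Dirichlet process whose precision grows polynomially but more slowly than $\sqrt n$. For rounded Gaussian kernels with the conjugate base measure, the true distribution $p_0$ must be strictly positive and satisfy two-sided tail bounds, as Poisson and negative binomial distributions do. For a heavy-tailed base measure we need only $\sum_y\{p_0(y)\log(2+y)\}^{1/2}<\infty$, which is within a logarithm of necessary. Under these conditions the posterior contracts at rate $n^{-1/2}$ in $L_1$, and credible intervals and balls have asymptotically exact coverage. We also show that the Gaussian limit fails for Dirichlet and Pitman–Yor mixtures of rounded Gaussians with fixed parameters when the truth is a rounded Gaussian. The results extend to multivariate counts.

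**Keywords:** Bayesian nonparametrics; Credible sets; Dirichlet process mixtures; Multivariate count data; Normalized inverse Gaussian process; Rounded Gaussian distribution; Stein's method

## 1. INTRODUCTION

The large sample theory of kernel mixture priors starts from the Kullback-Leibler condition of Schwartz (1965). Ghosal et al. (1999) and Wu and Ghosal (2008) verified this condition for many continuous kernels, and Bariletto and Walker (2026) give recent consistency results built on it. For counts, Canale and Dunson (2011) proposed rounding the draws from a continuous mixture. Their main theorem transfers Kullback-Leibler support from the latent density to the count distribution, from which they deduce weak and $L_1$ posterior consistency. They examined the coverage of credible intervals by simulation.

Later work concerns rates. Canale and Dunson (2015) transferred contraction rates from the latent scale to the observed one. Norets and Pelenis (2022) obtained adaptive rates, minimax up to a logarithmic factor, when the discrete variables take a finite and possibly growing number of values. Such bounds do not identify the shape of the posterior or justify its credible sets.

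Bernstein–von Mises theorems do both. They are available for priors placed directly on the distribution of the data, including tail-free priors on the integers (Freedman 1963), the Dirichlet process (DP) (Lo 1983), smooth priors on growing simplices (Boucheron and Gassiat 2009) and the Pitman–Yor process (James 2008; Franssen and van der Vaart 2022). These results rely on an explicit posterior or a smooth prior density. A kernel mixture has neither, and smoothing can bias the posterior by more than its spread, as Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) found for other adaptive priors. We know of no published Bernstein–von Mises theorem for kernel mixtures at count distributions with unbounded support.

In this article we prove one, in the $L_1$ metric used by Canale and Dunson (2011) for consistency. The mixing measure is a normalized generalized gamma process with positive discount, or a DP with precision $\alpha_n$ satisfying $n^c\le\alpha_n=o(\sqrt n)$. The base measure must give enough mass to narrow kernels. These priors are consistent at every count distribution, and under tail conditions on the truth their posteriors are asymptotically Gaussian with the nonparametric efficient covariance. Some restriction on the mixing measure is unavoidable. For rounded Gaussian mixtures based on a DP with fixed precision, or on the Pitman–Yor process used by Canale and Prünster (2017), we show that this limit fails at every rounded Gaussian.

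Section 2 gives the results for a single count. Section 3 extends them to multivariate counts, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. UNIVARIATE ROUNDED KERNEL MIXTURE PRIORS

### 2.1 Model and assumptions

Let $y_1,\dots,y_n$ be independent draws from a probability mass function $p_0$ on $\mathcal N=\{0,1,\dots\}$. Let $n_y$ be the number of observations equal to $y$, and put $\hat p(y)=n_y/n$ and $\langle y\rangle=1+|y|$. Given thresholds $a_0<a_1<\dots$ and a continuous kernel $K$ with parameter $\theta$ in a Polish space $\Theta$, the model is

$$p(y)=\int k(y;\theta)\,dP(\theta),\qquad k(y;\theta)=\int_{a_y}^{a_{y+1}}K(y^*;\theta)\,dy^*. \tag{1}$$

We take $P=M/M(\Theta)$ with $M=\sum_h w_h\delta_{\theta_h}$. The pairs $(w_h,\theta_h)$ form a Poisson process with intensity $\rho(w)\,dw\,P_0(d\theta)$, where $P_0$ is a fixed probability measure and

$$\rho(w)=\frac{\alpha}{\Gamma(1-\sigma)}\,w^{-1-\sigma}e^{-w},\qquad \alpha>0,\quad 0\le\sigma<1. \tag{2}$$

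This is the normalized generalized gamma process (Lijoi et al. 2007). It is $\mathrm{DP}(\alpha P_0)$ when $\sigma=0$ and the normalized inverse Gaussian process when $\sigma=1/2$. We assume one of the following.

**(M1)** The parameters $\sigma\in(0,1)$ and $\alpha>0$ are fixed.

**(M2)** $\sigma=0$ and $\alpha=\alpha_n$, where $\alpha_n=o(\sqrt n)$ and $\alpha_n\ge n^c$ for some $c>0$ and all large $n$.

The kernel, thresholds and base measure enter only through the mass of the sets

$$S(y,t)=\Big\{\theta:\sum_{y':|y'-y|\ge r}k(y';\theta)\le e^{-tr^2}\text{ for }r=1,2,\dots\Big\},\qquad t\ge1,$$

which consist of kernels concentrated at $y$. We consider two lower bounds, required for all $y$ and $t\ge1$. The second implies the first.

**(B1)** $P_0\{S(y,t)\}\ge\exp(-C_1t\langle y\rangle^2)$ for some $C_1>0$.

**(B2)** $P_0\{S(y,t)\}\ge c\,(t\langle y\rangle)^{-b}$ for some $b,c>0$.

The corresponding conditions on the truth are as follows.

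**(T1)** $p_0(y)>0$ for all $y$, and for some $s>2$ we have $\sum_y\langle y\rangle^s p_0(y)^{1/2}<\infty$ and $\log\{1/p_0(y)\}=o(\langle y\rangle^{2s-4})$ as $|y|\to\infty$.

**(T2)** $\sum_y\{p_0(y)\log(2+|y|)\}^{1/2}<\infty$.

### 2.2 A latent variable representation

From now on $E$ denotes expectation given the data, and $\|Z\|_{L^2}=(EZ^2)^{1/2}$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

Following James et al. (2009), introduce $T\sim\mathrm{Ga}(n,1)$ independent of $M$ and the data, and let $U=T/M(\Theta)$. Define

$$q(y)=Tp(y)=U\int k(y;\theta)\,dM(\theta),\qquad X(y)=q(y)-n_y,\qquad \delta(y)=1-\frac{n_y}{q(y)}.$$

Under (B1), every $q(y)$ is almost surely positive. A change of variables shows that, given the data, $(M,U)$ has density proportional to

$$e^{-T}\prod_y q(y)^{n_y} \tag{3}$$

with respect to the product of the prior of $M$ and $du/u$. Since $\sum_yq(y)=T$ and $ET=n$,

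$$\sum_y EX(y)=0. \tag{4}$$

Lemma 1 shows that $M$ contains a gamma process with large shape parameter, whose rate parameter is negligible on the scale that matters.

**Lemma 1.** *Under (M1) or (M2) there are $c_0>0$ and nonrandom sequences $A=A_n$, $B=B_n$ and $\zeta_n=o(n^{-1/2})$ such that, for all large $n$ and all data,*

$$A\ge n^{c_0},\qquad \rho(w)\ge Aw^{-1}e^{-Bw}\ \text{ for all }w>0,\qquad \|B/U\|_{L^2}\le\zeta_n .$$

Write $\omega=B/U$. Lemma 2 says that $q(y)$ cannot fall far below $n_y$, because adding a narrow kernel at $y$ would then raise the likelihood too much. It is a posterior analogue of the gradient inequality for mixture likelihoods (Lindsay 1983).

**Lemma 2.** *Assume (M1) or (M2), and (B1). Let $\lambda_y=\log[12n/P_0\{S(y,\log n)\}]$. For all large $n$, all data and all $y$,*

$$\|X(y)_-\|_{L^2}\le(2n_y\lambda_y)^{1/2}+n_y\zeta_n .$$

Lemma 3 is an approximate version of the identity of Stein (1972). Only the negative part of its remainder needs to be bounded, since (4) will then control the positive part.

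**Lemma 3.** *In the setting of Lemma 2, let $j$ and $t\ge1$ satisfy $AP_0\{S(j,t)\}>1$. There are a random mixture $\kappa_j$ of the kernels $k(\cdot;\theta)$, $\theta\in S(j,t)$, and an integrable random variable $N_j$ such that*

$$E\{fX(j)\}=E\Big\{\kappa_j(j)f+q(j)\sum_y\kappa_j(y)\frac{\partial f}{\partial q(y)}\Big\}+E(fN_j) \tag{5}$$

*for every bounded, continuously differentiable function $f$ of finitely many coordinates of $q$ with bounded gradient. Moreover,*

$$(N_j)_-\le q(j)\,\omega+\sum_{y\ne j}\kappa_j(y)\{q(j)\delta(y)_++X(j)_-\}. \tag{6}$$

### 2.3 Properties

Let $Z_y$ be independent standard normal variables. When $\sum_yp_0(y)^{1/2}<\infty$,

$$\mathbb G(y)=p_0(y)^{1/2}Z_y-p_0(y)\sum_{y'}p_0(y')^{1/2}Z_{y'}$$

defines a Gaussian element of $\ell_1$, which is the weak limit of $\sqrt n(\hat p-p_0)$. Let $\bar p=Ep$ be the posterior mean. As in Castillo and Nickl (2014), we measure the distance between laws by the bounded Lipschitz metric $d_{BL}$, here on $\ell_1$.

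**Theorem 1.** *Assume (M1) or (M2), and (B1).*

*(a) For every $p_0$, $E\|p-p_0\|_1\to0$ almost surely.*

*(b) If (T1) holds, or if (B2) and (T2) hold, then in probability*

$$d_{BL}\Big[\mathcal L\{\sqrt n(p-\hat p)\mid y_1,\dots,y_n\},\ \mathcal L(\mathbb G)\Big]\to0
\qquad\text{and}\qquad \sqrt n\,\|\bar p-\hat p\|_1\to0 .$$

Part (a) gives the strong consistency of Canale and Dunson (2011) for these priors without a Kullback-Leibler condition. Part (b) is the main result. It shows in particular that the posterior mean has the same limit distribution as $\hat p$.

**Corollary 1.** *Assume the conditions of Theorem 1(b), and fix $\gamma\in(0,1)$.*

*(i) For every $L_n\to\infty$, the posterior probability that $\|p-p_0\|_1>L_nn^{-1/2}$ tends to zero in probability.*

*(ii) If $h$ is bounded and has positive variance under $p_0$, the equal-tailed $1-\gamma$ credible interval for $\sum_yh(y)p(y)$ has coverage tending to $1-\gamma$.*

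*(iii) If $p_0$ is not a point mass, the smallest closed $L_1$ ball centred at $\bar p$ with posterior probability at least $1-\gamma$ has coverage tending to $1-\gamma$.*

Condition (T2) is close to necessary. A Gaussian element of $\ell_1$ has finite expected norm, so no limit with the covariance of $\mathbb G$ exists in $\ell_1$ unless $\sum_yp_0(y)^{1/2}<\infty$.

The upper bound on $\alpha_n$ in (M2) is also needed. For a DP mixture, $\bar p(z)\ge\{\alpha/(\alpha+n)\}\int k(z;\theta)\,dP_0$. Hence, if $p_0(z)=0$, the second conclusion of Theorem 1(b) forces $\alpha_n=o(\sqrt n)$.

Theorem 2 shows that too much prior mass near the truth is an obstruction. Write $KL(p_0,p)=\sum_yp_0(y)\log\{p_0(y)/p(y)\}$.

**Theorem 2.** *Let $\Pi$ be any prior on count distributions that does not depend on $n$. Suppose that $\Pi\{p:KL(p_0,p)\le1/n\}\ge cn^{-D}$ for some $c,D>0$ and all $n$. Let $F$ be a finite set of more than $2D$ points, with $p_0>0$ on $F$ and $\sum_{y\in F}p_0(y)<1$. Then the posterior law of $\{\sqrt n(p-\hat p)(y)\}_{y\in F}$ does not converge weakly in probability to the law of $\{\mathbb G(y)\}_{y\in F}$.*

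### 2.4 Some examples

Take the Gaussian kernel with mean $\mu$ and precision $\tau$, and the thresholds $a_0=-\infty$ and $a_y=y$ for $y\ge1$.

**Lemma 4.** *Every normal-gamma base measure satisfies (B1). If instead $\mu$ has a Student $t$ distribution and $\tau^{-1/2}$ has an independent half-Cauchy distribution, then (B2) holds.*

With the normal-gamma base measure, Theorem 1(b) therefore applies to Poisson, negative binomial, Conway–Maxwell–Poisson and rounded Gaussian distributions, and to their zero-inflated versions. It also applies to $p_0(y)\asymp\langle y\rangle^{-a}$ with $a>6$. With the heavy-tailed base measure, $p_0$ may have zeros, and the power laws covered are exactly those for which $\mathbb G$ lies in $\ell_1$, namely $a>2$.

**Corollary 2.** *In the rounded Gaussian mixture, let $P$ be a Pitman–Yor process with fixed discount $\sigma\in[0,1)$ and strength $\alpha>-\sigma$, whose base measure has a positive continuous density. If $p_0$ is a rounded Gaussian, then Theorem 2 applies with $D=\alpha+\sigma+1$.*

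For example, under $\mathrm{DP}(P_0)$ the Gaussian limit of Theorem 1(b) fails at a rounded Gaussian for every set of five cell probabilities. At the same truth, and with the same normal-gamma $P_0$, the normalized inverse Gaussian mixture satisfies Theorem 1(b).

## 3. MULTIVARIATE ROUNDED KERNEL MIXTURE PRIORS

For counts in $\mathcal N^d$ with $d$ fixed, let $k(y;\theta)$ be the mass that a $d$-variate kernel gives to the box corresponding to $y$, and let $|y|=\max_i|y_i|$. All the definitions and conditions of Section 2 then apply as written.

**Theorem 3.** *Lemmas 1–3, Theorems 1 and 2 and Corollary 1 hold on $\mathcal N^d$. For the kernel $N_d(\mu,\Sigma)$, with the thresholds of Section 2.4 in each coordinate, the following also hold.*

*(i) Every normal-inverse-Wishart base measure satisfies (B1).*

*(ii) Condition (B2) holds if $\mu$ is multivariate $t$ and independent of $\Sigma$, and the standard deviations $\Sigma_{ii}^{1/2}$ are independent half-Cauchy. The prior on the correlation matrix is arbitrary.*

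*(iii) Corollary 2 holds with $D=\alpha+\sigma+d(d+3)/4$.*

Under the conditions of Theorem 1(b), the delta method then gives Gaussian limits for the conditional distribution of one count given any value of the others that has positive probability under $p_0$.

## 4. DISCUSSION

Under Theorem 1(b), a rounded kernel mixture agrees with the empirical distribution to first order, and its credible sets are asymptotically confidence sets. The choice of mixing measure matters for this. Dirichlet and Pitman–Yor processes with fixed parameters can put nearly all their mass on one atom at a polynomial cost in prior probability, and Theorem 2 shows that this alone rules out the nonparametric limit at a rounded Gaussian. Ascolani (2026) studies the related adaptation of DP mixtures to a finite number of components. The priors in (M1) and (M2) instead retain enough narrow components for each cell probability to move freely on the scale $n^{-1/2}$.

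The results have limits. The base measure is fixed, so data-dependent hyperparameters are not covered. Under the conjugate base measure, part (b) does not treat distributions with zeros, and we do not claim that (T1) is sharp. We have not determined the slowest growth of $\alpha_n$ that suffices. Finally, Theorem 2 concerns the joint limit and does not assert that any particular credible interval undercovers.

## APPENDIX

All proofs are written for $\mathcal N^d$, so they also establish Theorem 3. Constants $c,C>0$ may change from line to line and do not depend on $n$, $y$, $t$ or the data. The symbols $o_p$ and $O_p$ refer to the distribution of the data.

**Proof of Lemma 1.** Under (M2) take $B=1$ and $A=\alpha$. Under (M1) take

$$\beta=\frac{1-\sigma}{4(1+\sigma)},\qquad B=1+n^\beta,\qquad A=\frac{\alpha(B-1)^\sigma}{\Gamma(1-\sigma)}.$$

The bound on $\rho$ follows from $x^\sigma\le e^x$ with $x=(B-1)w$. In both cases $A$ grows at least polynomially.

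Let $\psi(u)=\int(1-e^{-uw})\rho(w)\,dw$, so that $\psi'(u)=\alpha(1+u)^{\sigma-1}$. By (3) and the moment formula for Poisson processes (James et al. 2009), the density of $U$ is proportional to

$$u^{n-1}e^{-\psi(u)}\sum\prod_{I}\Big\{\int w^{|I|}e^{-uw}\rho(w)\,dw\int\prod_{i\in I}k(y_i;\theta)\,dP_0(\theta)\Big\}.$$

The sum is over partitions of $\{1,\dots,n\}$ and the product is over their blocks $I$. The first inner integral is proportional to $(1+u)^{\sigma-|I|}$. Hence the law of $U$ is a mixture of the densities

$$h_l(u)\propto u^{n-1}(1+u)^{\sigma l-n}e^{-\psi(u)},\qquad 1\le l\le n.$$

For $n>2$ the function $h_l(u)/u$ vanishes at $0$ and $\infty$. Its derivative is

$$u^{-2}h_l(u)\Big\{\frac n{1+u}-2+\frac{\sigma lu}{1+u}-u\psi'(u)\Big\}.$$

Integrate this, drop the term in $l$, and use $u\psi'(u)\le\alpha u^\sigma$. With $V=1/U$ we obtain

$$E\Big[V^2\Big\{\frac{nV}{1+V}-2-\alpha V^{-\sigma}\Big\}\Big]\le0. \tag{7}$$

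Put $v=\{4(\alpha+2)/n\}^{1/(1+\sigma)}$, which is at most one for large $n$, and $b_0=2+\alpha v^{-\sigma}$. If $V\ge v$, then $nV/(1+V)\ge nv/2=2(\alpha+2)v^{-\sigma}\ge2b_0$, so the integrand in (7) is at least $b_0V^2$. If $V<v$, it is at least $-b_0v^2$. Therefore $E(V^2;V\ge v)\le v^2$, and $EV^2\le2v^2$.

Take $\zeta_n=\sqrt2\,Bv$. This is $O(\alpha_n/n)$ under (M2) and $O(n^{-1/2-\beta})$ under (M1). ∎

By Lemma 1 and superposition of Poisson processes, we may write $M=M_1+M_2$. The summands are independent under the prior, and $M_1$ is a gamma process with jump intensity $Aw^{-1}e^{-Bw}\,dw\,P_0(d\theta)$. We extend the posterior to $(M_1,M_2,U)$ by using the same density (3).

**Proof of Lemma 2.** Let $m=n_y$. The case $m=0$ is trivial, so assume $m\ge1$, and put $S=S(y,\log n)$.

For a Poisson process $\eta$ with intensity $\Lambda$ and a nonnegative function $H$, the Mecke formula states that the mean of $\sum_{x\in\eta}H(x,\eta)$ equals the mean of $\int H(x,\eta+\delta_x)\,\Lambda(dx)$ (Last and Penrose 2018, Theorem 4.1). Apply it to $UM_1(S)$ times the density (3), and substitute $x=Uw$. This gives

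$$n\ge E\{UM_1(S)\}=A\int_S E\int_0^\infty e^{-(1+\omega)x}\prod_{y'}\Big\{1+\frac{xk(y';\theta)}{q(y')}\Big\}^{n_{y'}}dx\;dP_0(\theta).$$

Every factor in the product is at least one. On $S$ we have $k(y;\theta)\ge1-1/n$, and $(1-1/n)^m\ge1/4$. Since $A\ge1$,

$$E\int_0^\infty e^{-(1+\omega)x}\{1+x/q(y)\}^m\,dx\le\frac{4n}{P_0(S)}. \tag{8}$$

Let $z=\{m-(1+\omega)q(y)\}_+$ and $x_0=z/(1+\omega)$, so that $1+x_0/q(y)=(1-z/m)^{-1}$. Restricting the integral in (8) to $x\ge x_0$ bounds it below by

$$\frac{e^{-z}(1-z/m)^{-m}}{1+\omega}\ge\exp\Big(\frac{z^2}{2m}-\omega\Big).$$

For large $n$ we have $E\omega\le1$, so Jensen's inequality gives $Ez^2\le2m\lambda_y$. Finally, $X(y)_-\le z+m\omega$, and Lemma 1 completes the proof. ∎

**Proof of Lemma 3.** Put $S=S(j,t)$, $a=AP_0(S)>1$, $G=UM_1(S)$ and

$$\kappa_j(y)=M_1(S)^{-1}\int_Sk(y;\theta)\,dM_1(\theta).$$

Under the prior, $M_1(S)$ is gamma with shape $a$ and rate $B$. It is independent of the normalized restriction of $M_1$ to $S$, the restriction of $M_1$ to $S^c$, and $M_2$. Condition on these three objects and on $U$. Then $q=q^c+G\kappa_j$ with $q^c$ and $\kappa_j$ fixed, and by (3) the conditional density of $G$ is proportional to

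$$g^{a-1}e^{-(1+\omega)g}\prod_y\{q^c(y)+g\kappa_j(y)\}^{n_y}.$$

Its logarithmic derivative at $G$ is

$$\ell=\frac{a-1}G-\omega-\sum_y\kappa_j(y)\delta(y).$$

Integration by parts gives $E[\partial\{q(j)f\}/\partial G]+E\{q(j)f\ell\}=0$, with no boundary terms because $a>1$. This is (5) with $N_j=q(j)\ell+X(j)$.

To check integrability, note that $\kappa_j(y)/q(y)\le1/G$, so

$$|q(j)\ell|\le(a-1+n)\,T/G+T\omega+T.$$

The ratio $T/G=M(\Theta)/M_1(S)$ has finite prior mean because $a>1$, and the posterior has a bounded density with respect to the prior. The other two terms are integrable by Lemma 1.

Since $X(j)=q(j)\delta(j)$ and $\kappa_j$ sums to one,

$$N_j=\frac{(a-1)q(j)}G-q(j)\omega-\sum_{y\ne j}\kappa_j(y)\{q(j)\delta(y)-X(j)\}.$$

The first term is nonnegative, which gives (6). ∎

**Proof of Theorem 1(a).** Put $W=X/\sqrt n$. From $q=Tp$ we have

$$\sqrt n(p-\hat p)=W-p\sum_yW(y),\qquad \sum_yW(y)=\frac{T-n}{\sqrt n}. \tag{9}$$

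Hence $\|p-\hat p\|_1\le2\|X\|_1/n$. By (4), $E\|X\|_1=2\sum_yEX(y)_-$. Lemma 2 and the bound $X(y)_-\le n_y$ give, for every $R$,

$$E\|p-\hat p\|_1\le4\sum_{|y|\le R}\{(2\lambda_y/n)^{1/2}+\zeta_n\}+4\sum_{|y|>R}\hat p(y).$$

By (B1), $\lambda_y=O(\log n)$ for each fixed $y$. Also $\|\hat p-p_0\|_1\to0$ almost surely. Let $n\to\infty$ and then $R\to\infty$. ∎

**Proof of Theorem 1(b).** We shall choose $Y=Y_n\to\infty$ and $t=t_n\to\infty$ so that, for large $n$, the set $J=\{y:\langle y\rangle\le Y\}$ satisfies

$$|J|=o(\sqrt n),\qquad AP_0\{S(j,t)\}>1\ \text{ for all }j\in J. \tag{10}$$

Define

$$\eta_n=\sum_{j\in J}E(N_j)_-+\sum_{y\notin J}EX(y)_- .$$

*Step 1: one-sided bounds suffice.* Taking $f=1$ in (5) gives

$$EN_j\le EX(j)\le1+EN_j. \tag{11}$$

Use $|x|=x+2x_-$, then (11), then (4):

$$\sum_{j\in J}E|N_j|+\sum_{y\notin J}E|X(y)|\le\sum_yEX(y)+2\eta_n=2\eta_n. \tag{12}$$

We next show that $\eta_n=o_p(\sqrt n)$. Since $\|T\|_{L^2}\le2n$, we have $\sum_jE\{q(j)\omega\}\le2n\zeta_n$. By (6) and Lemma 2,

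$$\eta_n\le3n\zeta_n+\sum_{y\notin J}(2n_y\lambda_y)^{1/2}+E\Delta, \tag{13}$$

where

$$\Delta=\sum_{j\in J}\sum_{y\ne j}\kappa_j(y)\{q(j)\delta(y)_++X(j)_-\}.$$

The first term in (13) is $o(\sqrt n)$. For the second we use the fact that the sampling mean of $n_y^{1/2}$ is at most $\{np_0(y)\}^{1/2}$.

*Step 2: the bound under (B2) and (T2).* Take $t=\log n$ and $Y=n^{c_1}$, with $c_1=\min\{c_0/(2b),1/(4d)\}$. Then $|J|\le n^{1/4}$, and $AP_0\{S(j,t)\}\ge cn^{c_0/2}(\log n)^{-b}$ on $J$. Thus (10) holds.

For $y\notin J$, (B2) gives $\lambda_y\le C\log\langle y\rangle$. The second term in (13) therefore has sampling mean at most

$$C\sqrt n\sum_{y\notin J}\{p_0(y)\log\langle y\rangle\}^{1/2}=o(\sqrt n).$$

Finally, $\sum_{y\ne j}\kappa_j(y)\le1/n$, $\delta(y)_+\le1$ and $X(j)_-\le n_j$. Hence $E\Delta\le(ET+n)/n=2$.

*Step 3: the bound under (B1) and (T1).* Take

$$Y=(\log n)^{1/(2s-2)},\qquad t=\frac{c_1\log n}{Y^2}=c_1Y^{2s-4},\qquad c_1=\frac{c_0}{2C_1}.$$

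Then $AP_0\{S(j,t)\}\ge n^{c_0/2}$ on $J$, so (10) holds. By (B1), $\lambda_y\le C\langle y\rangle^2\log n$. The second term in (13) has sampling mean at most

$$C(n\log n)^{1/2}\,Y^{1-s}\sum_{y\notin J}\langle y\rangle^sp_0(y)^{1/2}=o(\sqrt n),$$

because $Y^{s-1}=(\log n)^{1/2}$. Also $\|X\|_1=T-n+2\sum_yX(y)_-$, so Lemma 2 and Minkowski's inequality give

$$\big\|\,\|X\|_1\big\|_{L^2}\le\sqrt n+2\sum_y(2n_y\lambda_y)^{1/2}+2n\zeta_n=O_p\{(n\log n)^{1/2}\}. \tag{14}$$

Let $r=\lceil Yc_1^{-1/2}\rceil$ and $J'=\{y:\langle y\rangle\le Y+r\}$. For $j\in J$, the distribution $\kappa_j$ has mass at most $e^{-t}$ outside $j$, and mass at most $e^{-tr^2}\le1/n$ outside $J'$.

Put $p_*=\min_{y\in J'}p_0(y)$. By (T1), $\log(1/p_*)=o(t)$, and in particular $p_*=n^{-o(1)}$. By Chebyshev's inequality, with probability at least $1-4|J'|/(np_*)\to1$ we have $n_y\ge np_*/2$ throughout $J'$. On that event, for $y\in J'$,

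$$\delta(y)_+\le\frac{X(y)_+}{n_y}\le\frac{2\|X\|_1}{np_*}.$$

Using $\delta(y)_+\le1$ outside $J'$, we obtain

$$\Delta\le\frac Tn+e^{-t}\|X\|_1\Big(\frac{2T}{np_*}+1\Big).$$

By (14) and the Cauchy–Schwarz inequality,

$$E\Delta\le1+e^{-t}p_*^{-1}\,O_p\{(n\log n)^{1/2}\}.$$

This is $o_p(\sqrt n)$, since $p_*^{-1}(\log n)^{1/2}=e^{o(t)}$ and $t\to\infty$. Thus $\eta_n=o_p(\sqrt n)$ under either set of assumptions.

*Step 4: the tails of $W$.* For $j\in J$ put $m_j=(n_j+1)^{1/2}$ and $f=\tanh\{X(j)/m_j\}$. Then $|X(j)|\le fX(j)+m_j$ and $0\le\partial f/\partial q(j)\le1/m_j$. By (11), $Eq(j)\le m_j^2+E|N_j|$. Therefore (5) gives

$$E|X(j)|\le m_j+1+\frac{Eq(j)}{m_j}+E|N_j|\le2n_j^{1/2}+3+2E|N_j|. \tag{15}$$

Together with (12), this implies for every $R$ that

$$\sum_{|y|>R}E|W(y)|\le2\sum_{|y|>R}\hat p(y)^{1/2}+\frac{3|J|+4\eta_n}{\sqrt n}. \tag{16}$$

The last term is $o_p(1)$. The first has sampling mean at most $2\sum_{|y|>R}p_0(y)^{1/2}$, which tends to zero as $R\to\infty$.

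*Step 5: finite-dimensional limits.* We use the characteristic function form of Stein's method (Tikhomirov 1980). Every subsequence has a further subsequence along which $\eta_n/\sqrt n\to0$ and $\hat p\to p_0$ almost surely. Fix such a subsequence and a data sequence for which both limits hold.

Let $\xi$ be a real sequence with finite support, and for $u\in[0,1]$ put

$$f_u=\exp\Big\{iu\sum_y\xi_yW(y)\Big\},\qquad\varphi_n(u)=Ef_u.$$

Each fixed $j$ belongs to $J$ for large $n$. Apply (5) to the real and imaginary parts of $f_u$ and divide by $\sqrt n$. By (12), uniformly in $u$,

$$E\{f_uW(j)\}=iu\,E\Big\{f_u\,\frac{q(j)}n\sum_y\kappa_j(y)\xi_y\Big\}+o(1).$$

Here $|\sum_y\kappa_j(y)\xi_y-\xi_j|\le2e^{-t}\max_y|\xi_y|$, and $E|q(j)/n-p_0(j)|\to0$ by (15). Hence

$$E\{f_uW(j)\}=iu\,\xi_j\,p_0(j)\,\varphi_n(u)+o(1).$$

With $v=\sum_j\xi_j^2p_0(j)$, it follows that $\varphi_n'(u)=-uv\varphi_n(u)+o(1)$ uniformly on $[0,1]$. Multiplying by $e^{u^2v/2}$ and integrating gives $\varphi_n(1)\to e^{-v/2}$.

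By Lévy's continuity theorem and the subsequence criterion, every finite-dimensional posterior marginal of $W$ converges weakly in probability to that of $W_\infty=\{p_0(y)^{1/2}Z_y\}_y$.

*Step 6: conclusion.* The distance $d_{BL}$ between the laws of $W$ and $W_\infty$ is at most the corresponding distance for their restrictions to $\{|y|\le R\}$, plus

$$\sum_{|y|>R}E|W(y)|+\sum_{|y|>R}p_0(y)^{1/2}.$$

By Steps 4 and 5 it tends to zero in probability.

Replacing $p$ by $p_0$ on the right side of the first identity in (9) changes it by $\|p-p_0\|_1|T-n|/\sqrt n$ in norm. As $T$ and $p$ are independent, the expectation of this change is at most $E\|p-p_0\|_1$, which tends to zero by part (a). The map $x\mapsto x-p_0\sum_yx(y)$ is Lipschitz on $\ell_1$ and sends $W_\infty$ to $\mathbb G$. This proves the first assertion.

For the second, $Eq=n\bar p$, so (11) and (12) give

$$\sqrt n\,\|\bar p-\hat p\|_1=n^{-1/2}\sum_y|EX(y)|\le\frac{|J|+2\eta_n}{\sqrt n}=o_p(1).\qquad∎$$

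**Proof of Corollary 1.** The sampling mean of $\sqrt n\sum_{|y|>R}|\hat p(y)-p_0(y)|$ is at most $\sum_{|y|>R}p_0(y)^{1/2}$. With the multinomial central limit theorem, this shows that $\sqrt n(\hat p-p_0)$ converges weakly to $\mathbb G$ in $\ell_1$. Part (i) follows from Theorem 1(b) and the triangle inequality.

In (ii), the posterior law of $\sqrt n\sum h(p-\hat p)$ and the sampling law of $\sqrt n\sum h(\hat p-p_0)$ have the same nondegenerate centred normal limit. The posterior quantiles therefore converge in probability to its quantiles, and the coverage statement follows.

The same argument proves (iii), applied to $\sqrt n\|p-\bar p\|_1$ and $\sqrt n\|\bar p-p_0\|_1$, once we check that $H(r)=\Pr(\|\mathbb G\|_1\le r)$ is continuous and strictly increasing on $[0,\infty)$. Gaussian measures are log-concave, and centred ones charge every ball about zero. Thus $\log H$ is finite and concave on $(0,\infty)$, and hence continuous. Since $\mathbb G$ has a nondegenerate coordinate, $H(0)=0$ and $H(r)<1$ for all $r$. As $H(r)\to1$, concavity rules out an interval of constancy. ∎

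**Proof of Theorem 2.** Let $\mathcal R_n$ be the Kullback-Leibler divergence from $p_0^{\otimes n}$ to $\int p^{\otimes n}\,d\Pi(p)$. Restricting the integral to $\{KL(p_0,p)\le1/n\}$ and applying Jensen's inequality, as in Barron (1998), gives

$$0\le\mathcal R_n\le D\log n+1-\log c.$$

Telescoping over powers of two, we obtain

$$\liminf_{n\to\infty}(\mathcal R_{2n}-\mathcal R_n)\le D\log2. \tag{17}$$

By the chain rule, $\mathcal R_{2n}-\mathcal R_n$ is the divergence from $p_0^{\otimes2n}$ to the following law $Q_n$. Draw a first sample of size $n$ from $p_0$, draw $p$ from the resulting posterior, and draw a second sample of size $n$ from $p$. Let $\hat p$ and $\hat p'$ be the two empirical mass functions, and let $\Xi_n$ be the pair formed by the restrictions of $\sqrt n(\hat p-p_0)$ and $\sqrt n(\hat p'-p_0)$ to $F$.

Put $m=|F|$. The covariance matrix $V$ of $\{\mathbb G(y)\}_{y\in F}$ is nonsingular. Let $\mathbb G_1,\mathbb G_2,\mathbb G_3$ be independent $N_m(0,V)$ vectors. Under $p_0^{\otimes2n}$, the pair $\Xi_n$ converges weakly to $(\mathbb G_1,\mathbb G_2)$.

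Suppose that the convergence in the statement holds. Write

$$\hat p'-p_0=(\hat p-p_0)+(p-\hat p)+(\hat p'-p).$$

The multinomial central limit theorem holds along any sequence of cell probabilities tending to those of $p_0$. Conditioning successively, we find that under $Q_n$ the pair $\Xi_n$ converges weakly to $(\mathbb G_1,\mathbb G_1+\mathbb G_2+\mathbb G_3)$.

Kullback-Leibler divergence does not increase under measurable maps, and it is jointly lower semicontinuous under weak convergence. The left side of (17) is therefore at least the mean of $KL\{N_m(0,V),N_m(\mathbb G_1,2V)\}$, which is

$$\frac12\Big(\frac m2+\frac m2-m+m\log2\Big)=\frac m2\log2 .$$

This contradicts $m>2D$. ∎

**Proof of Lemma 4 and Theorem 3(i)–(ii).** Put $L=32(t+\log2d)$. Suppose that $|\mu_i-y_i-1/2|\le1/4$ and $\Sigma_{ii}\le1/L$ for every $i$. A latent vector $y^*$ is rounded to a point at distance at least $r$ from $y$ only if $|y_i^*-\mu_i|\ge r-3/4\ge r/4$ for some $i$. This has probability at most

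$$2d\exp(-Lr^2/32)\le e^{-tr^2}.$$

Hence $(\mu,\Sigma)\in S(y,t)$.

Under a normal-inverse-Wishart base measure, consider the event that all eigenvalues of $\Sigma^{-1}$ lie in $[L,2L]$. The Wishart density is at least $e^{-CL}$ on this set, and the volume of the set is bounded below. On this event, the conditional density of $\mu$ is at least $\exp(-CL\langle y\rangle^2)$ on the cube above. Since $L\le Ct$, this gives (B1).

Under the heavy-tailed base measure with $\nu$ degrees of freedom, the cube has probability at least $c\langle y\rangle^{-\nu-d}$. The variance constraints have probability at least $cL^{-d/2}$. This gives (B2). ∎

**Proof of Corollary 2 and Theorem 3(iii).** Let $p_0=k(\cdot;\theta_0)$. In the stick-breaking representation of the Pitman–Yor process, the first weight $\pi_1\sim\mathrm{Be}(1-\sigma,\alpha+\sigma)$ is independent of the first atom $\theta_1\sim P_0$. We have $p\ge\pi_1k(\cdot;\theta_1)$. Rounding does not increase Kullback-Leibler divergence (Canale and Dunson 2011), so for $\theta_1$ near $\theta_0$,

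$$KL(p_0,p)\le-\log\pi_1+C|\theta_1-\theta_0|^2 .$$

The right side is at most $1/n$ if $1-\pi_1\le1/(4n)$ and $|\theta_1-\theta_0|\le c'n^{-1/2}$, for a small constant $c'$. The parameter $\theta$ has dimension $d(d+3)/2$. These two events therefore have joint probability at least $cn^{-(\alpha+\sigma)}\,n^{-d(d+3)/4}$. ∎
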